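# The Exact Limit of Perfect Classification for Oracle Graph Attention on the Contextual Stochastic Block Model

Claude

*Autonomous unpublished manuscript*

## Abstract

One layer of graph attention (GAT) is known to misclassify some node of the contextual stochastic block model (CSBM) when the features are weak, even if an oracle tells it which edges to keep. The failure has been attributed to multiplying the graph into the features. We ask two questions about this explanation. *Is there a better way to use the oracle?* For a linear readout and edge probabilities $o(1)$ there is not, and we find the sharp threshold over all feature-independent attention matrices. *Does the multiplication destroy the labels, or only hide them from a linear readout?* This depends on the degree $\Delta$ and the feature dimension $d$. If $\Delta\ll n^{2/(d+2)}\log n$, no attention matrix and no readout improves on the linear threshold, even by a constant factor. If $\Delta\gg n^{2/(d+2)}\log n$, the threshold disappears, and perfect classification is possible with features that are pure noise. In the critical window we compute the limit of the optimal success probability. We also find sharp thresholds for the number of noise features needed by bounded and unbounded attention.

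## 1 Introduction

Anonymous (2023) compared one-layer GAT (Velickovic et al., 2018) with community detection on the CSBM with $n$ nodes, edge probabilities $p,q$, and features distributed as $N(\pm\mu,\sigma^2I_d)$. Put $\Delta=n\max(p,q)$. They built the attention from the true labels, so that each node averages the neighbors in its own class (in the other class if $q>p$). They showed that a linear readout still errs when $\|\mu\|$ is a small multiple of $\sigma\sqrt{\log n/\Delta}$. Thus the layer can be handed the answer and fail to pass it on.

That argument treats one attention matrix and one kind of readout. We optimize over both. The attention matrix $\Gamma$ may be any function of the graph and the labels. The readout may be any measurable function, applied separately to each row of $\Gamma X$. The optimal probability $P^*$ of perfect classification then measures what the multiplication itself loses. Let
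$$r=2\sigma\sqrt{\frac{\log n}{\Delta}},\qquad \lambda_n=n\Big(\frac{\log n}{\Delta}\Big)^{1+d/2},$$
and suppose that $d$ is fixed, $\|\mu\|/r\to\kappa$ and $\lambda_n\to\lambda\in[0,\infty]$. Our main result is that, in probability,
$$P^*\longrightarrow\begin{cases}1&\text{if }\kappa>1,\\ e^{-c\lambda}&\text{if }\kappa<1,\end{cases}$$
for an explicit constant $c>0$. For example, if $d=2$, $q=0$ and $\mu=0$, then $P^*=\exp(-n\log^2n/\Delta^2)+o(1)$.

The contributions are as follows.

1. *The known oracle attention is optimal for linear readouts.* Theorem 1 shows that when $\Delta=o(n)$, the threshold over all attention matrices is $\|\mu\|=r$.
2. *Regime where no readout helps.* Theorem 2 gives the upper bound $e^{-c\lambda}$. In particular, for $\Delta\ll n^{2/(d+2)}\log n$ the threshold over all readouts is still $r$.
3. *Regime where a nonlinear readout removes the threshold.* Proposition 1 and Theorem 3 give the matching construction. One class averages its neighbors, and the other copies the features of a small dominating set. The label is then carried by the variance of the output.
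4. *GAT is better than graph convolution (GCN) on noise features.* Section 6 shows that bounded attention needs $\Theta(\log n)$ features, with an exact constant, while GCN fails for every $d=O(\log n)$. Unbounded attention needs $(2+o(1))\log n/\log\Delta$ features when $\Delta=n^{o(1)}$.

## 2 Previous work

The CSBM (Deshpande et al., 2018) adds Gaussian features to the stochastic block model (Abbe, 2018). Baranwal et al. (2021) studied its linear separability after one graph convolution (Kipf & Welling, 2017).

The closest results are Theorem 1 of Anonymous (2023), the analysis of idealized attention by Fountoulakis et al. (2023), and the clean-edge-feature theorem of Fountoulakis et al. (2022). They prove failure at scale $\sigma\sqrt{\log n/\Delta}$ with an unspecified constant, for a linear readout and attention that is nearly uniform on the retained edges. Ma et al. (2025) handle weaker features by using many layers. We keep one layer and remove the restrictions on the shape of the attention and the readout. The new difficulty is that a general attention matrix can make many nodes share their noise, and hence their errors.

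The idea that the variance of an aggregate carries information is not ours. Chi et al. (2023) observed that causal self-attention encodes position in its output variance. Kanatsoulis & Ribeiro (2022) extract structural information from the variance of filtered white noise. Those works do not consider decoding all nodes from a single draw of the features.

Our domination estimate is the usual first-moment argument for random graphs (see Glebov et al., 2015). Attending to the first neighbor in a common order is the min-wise rule of Broder (1997). The row selection in Lemma 4 is in the spirit of restricted invertibility (Bourgain & Tzafriri, 1987).

## 3 Preliminaries

Rescale so that $\sigma=1$. The labels $y_i\in\{\pm1\}$ are independent and uniform, with $C_0=\{i:y_i=-1\}$ and $C_1=\{i:y_i=1\}$. The features are $X_i=y_i\mu+g_i$, where the $g_i\sim N(0,I_d)$ are independent of each other and of everything else.

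Let $Q_{ik}=p$ if $y_i=y_k$, and $Q_{ik}=q$ otherwise. Given the labels, the symmetric adjacency matrix $A$ has independent entries $a_{ik}\sim\mathrm{Ber}(Q_{ik})$ for $i<k$, and $a_{ii}=1$. Write $N_i=\{k:a_{ik}=1\}$. Logarithms are natural, and $\mathbb B(z,s)$ is the Euclidean ball with center $z$ and radius $s$.

**Assumption 1.** *$\Delta=\Omega(\log^2n)$, $\min(p,q)/\max(p,q)\to\rho\in[0,1]$, and $\|\mu\|/r\to\kappa\in[0,\infty]$. Unless stated otherwise, $d$ is fixed.*

**Definition 1.** *An attention matrix is a row-stochastic matrix $\Gamma$ whose $i$th row $\gamma_i$ is supported on $N_i$. Its outputs are $H_i=\sum_k\gamma_{ik}X_k$. A readout is a Borel partition $(R_0,R_1)$ of $\mathbb R^d$, and it is linear if $R_1$ is a half-space. The pair classifies perfectly if $H_i\in R_0$ for all $i\in C_0$ and $H_i\in R_1$ for all $i\in C_1$.*

Given $(A,y)$, let $P^*$ be the supremum over all such pairs of the probability, over $g$, of perfect classification. Define $P^*_{\rm lin}$ in the same way with linear readouts. Both the attention and the readout may therefore depend on $A$, $y$ and the model parameters, but not on $g$.

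Every attention matrix is a limit of softmax matrices $\gamma_{ik}\propto a_{ik}e^{\Psi(i,k)}$. Our constructions use balls and half-spaces, whose boundaries are null, so they also work with sufficiently large finite scores $\Psi$.

If $p\ge q$, let $M_i$ be the class of $i$ and put $\nu=\mu$. Otherwise let $M_i$ be the opposite class and put $\nu=-\mu$. With $\ell_i=\sum_{k\notin M_i}\gamma_{ik}$ and $v_i=\|\gamma_i\|^2\le1$, we have
$$H_i\sim N\big(y_i(1-2\ell_i)\nu,\ v_iI_d\big).$$
In particular, if $B\subseteq\mathbb B(0,s)$ and $\|\mu\|\le s$, then
$$\Pr[H_i\in B]\ge \mathrm{vol}(B)\,(2\pi v_i)^{-d/2}e^{-2s^2/v_i}.\tag{1}$$

A set $S$ *dominates* $i$ if $S\cap N_i\neq\emptyset$. Let $\mathrm{dom}(I)$ be the least size of a set that dominates every node of $I$.

**Definition 2.** *For a large constant $C$, let $\mathcal E$ be the intersection of the following events.*

1. *Both classes have size $n/2\pm\sqrt{n\log n}$.*
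2. *For all $i$, the numbers $|N_i\cap M_i|$ and $|N_i\setminus M_i|$ are within $C\sqrt{\Delta\log n}$ of $\Delta/2$ and $n\min(p,q)/2$, respectively.*
3. *$\|A-Q\|\le C\sqrt\Delta$ in operator norm.*
4. *Every set $S$ with $|S|\le n/5$ leaves at least $\frac n8(1-\Delta/n)^{|S|}-16(|S|+1)\log n$ nodes of each class undominated.*

**Lemma 1.** *$\Pr[\mathcal E]=1-o(1)$.*

*Proof.* Items 1 and 2 follow from Bernstein's inequality. For item 3 we use Lei & Rinaldo (2015, Theorem 5.2): a graph with independent edges of probability at most $\Delta/n$, where $\Delta\ge\log n$, has $\|A-\mathbf EA\|=O(\sqrt\Delta)$ with probability at least $1-1/n$. The diagonal changes the norm by at most 1.

For item 4, condition on labels satisfying item 1. The number of undominated nodes in a class is a sum of independent indicators with mean at least $u=\frac n4(1-\Delta/n)^{|S|}$. If $u\le32(|S|+1)\log n$, the claim is vacuous. Otherwise the count is below $u/2$ with probability at most $e^{-u/8}\le n^{-4(|S|+1)}$. Take a union bound over $S$. ∎

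Unless a proof says otherwise, we fix an arbitrary sequence of pairs $(A,y)\in\mathcal E$ and take probabilities over $g$. Note that $|N_i|\le2\Delta$ for large $n$.

The *$\ell$-average* at node $i$ spreads mass $1-\ell$ evenly over $N_i\cap M_i$ and mass $\ell$ evenly over $N_i\setminus M_i$. Define
$$h(\ell)=\sqrt{(1-\ell)^2+\ell^2/\rho},\qquad \ell\in[0,1].$$
If $\rho=0$, only $\ell=0$ is allowed, and $h(0)=1$. Always $h(\ell)\ge\max\{|1-2\ell|,2^{-1/2}\}$. The $\ell$-average has $v_i=(1+o(1))h(\ell)^2r^2/(2\log n)$, so for fixed $b>0$ it satisfies
$$\Pr\big[\|H_i-\mathbf EH_i\|>\sqrt b\,h(\ell)r\big]=n^{-b+o(1)}.\tag{2}$$

## 4 What an attention layer can preserve

### 4.1 Warm-up: writing the label in the variance

**Proposition 1.** *Suppose $\|\mu\|\le r$ and $\lambda_n\to0$. Let each node of $C_0$ average all its neighbors, and let each node of $C_1$ put all its weight on its neighbor of smallest index. Then $R_0=\mathbb B(0,3r)$ classifies perfectly with probability $1-o(1)$ over $(A,y,g)$.*

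*Proof.* On $\mathcal E$, the nodes of $C_0$ have $v_i\le(2+o(1))/\Delta$. As in (2), all their outputs lie in $R_0$ with probability $1-o(1)$.

Let $m=\lceil4n\log n/\Delta\rceil$. Given only $y_i$, the other nodes belong to $N_i$ independently, each with probability at least $\Delta/(2n)$. So $\{1,\dots,m\}$ dominates every node with probability at least $1-1/n$. In that case every output of $C_1$ is one of $X_1,\dots,X_m$. The probability that any of these lies in $R_0$ is $O(mr^d)=O(\lambda_n)$. ∎

We call the nodes whose features are copied *sinks*. Sharing them matters. If each node of $C_1$ attended to itself, this readout would need $nr^d\to0$, which is impossible for $d\le2$.

**Remark 1.** The construction is valid with the two classes exchanged. Whenever a community detection method recovers the partition from $A$, its output can replace the oracle, and the layer returns the same partition. The hard instance for GCN in Anonymous (2023, Proposition 2) is, after translating the features, the case $q=0$, $\mu=0$. GAT solves it with one noise feature once $\Delta\gg n^{2/3}\log n$.

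### 4.2 When the outputs must hit a set

We say that $I\subseteq[n]$ *avoids* a Borel set $B$ if $H_i\notin B$ for all $i\in I$. The lemmas below hold for every attention matrix.

**Lemma 2.** *If $I\ne\emptyset$ and $\Pr[H_i\in B]\ge f$ for all $i\in I$, then*
$$\Pr[I\text{ avoids }B]\le\frac1f\min\Big\{\frac{2\Delta}{|I|},\ \frac{1+\log n}{\mathrm{dom}(I)}\Big\}.$$

*Proof.* Take weights $w_i\ge0$ with $\sum_{i\in I\cap N_k}w_i\le1$ for every $k$. Put $f_i=\Pr[H_i\in B]$, $u_i=\gamma_i/\|\gamma_i\|$ and $Y=\sum_{i\in I}w_i\mathbf 1[H_i\in B]$.

We use the inequality of Gebelein (1941), which follows in any dimension from the Hermite expansion: functions of jointly Gaussian standard vectors with cross-covariance $\varrho I_d$ have correlation at most $|\varrho|$. Together with Cauchy–Schwarz, it gives
$$\mathrm{Var}\,Y\le\sum_{i,j}w_iw_j\sqrt{f_if_j}\,\langle u_i,u_j\rangle=\sum_k\Big(\sum_{i\in I\cap N_k}w_i\sqrt{f_i}\,u_{ik}\Big)^2\le\sum_k\sum_iw_if_iu_{ik}^2=\mathbf EY.$$
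By Chebyshev's inequality, $\Pr[Y=0]\le1/(f\sum_iw_i)$.

The choice $w_i=1/(2\Delta)$ gives the first bound. By linear programming duality, the maximum of $\sum_iw_i$ is the fractional domination number of $I$. This is at least $\mathrm{dom}(I)/(1+\log n)$ by the greedy covering bound of Lovász (1975). ∎

The next lemma is a standard martingale estimate.

**Lemma 3.** *Let events $F_1,\dots,F_T$ be adapted to a filtration $(\mathcal F_t)$, and put $f_t=\Pr[F_t\mid\mathcal F_{t-1}]$. For every $x>0$, the probability that no $F_t$ occurs is at most $e^{-x}+\Pr[\sum_tf_t<x]$.*

*Proof.* Since $(1-f)e^f\le1$, the products $\prod_{s\le t}e^{f_s}\mathbf 1[F_s^c]$ form a supermartingale starting at 1. Apply Markov's inequality at time $T$. ∎

When $\Delta=o(n)$, put $\theta=(\log(n/\Delta))^{-1/2}\to0$. Call node $i$ *diffuse* if $v_i\le\theta r^2$. The next lemma says that diffuse nodes cannot shrink the region they occupy by sharing noise.

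**Lemma 4.** *Suppose $\Delta=o(n)$, $\rho>0$ and $\|\mu\|\le r$. Fix $0<b<b'$ and $\ell\in[0,1]$. Let $I$ consist of at least $n^{b'}$ diffuse nodes with a common label $y_I$, and suppose $\max_{i\in I}|\ell_i-\ell|\to0$. If*
$$B\subseteq\mathbb B\big(y_I(1-2\ell)\nu,\ \sqrt b\,h(\ell)r\big)\quad\text{and}\quad\mathrm{vol}(B)=\Omega(r^d),$$
*then $\Pr[I\text{ avoids }B]\to0$.*

*Proof.* Write $h=h(\ell)$, and let $M$ be the common set $M_i$ for $i\in I$. Define vectors $z_i\in\mathbb R^n$ by
$$z_{ik}=(a_{ik}-Q_{ik})\cdot\begin{cases}1-\ell&k\in M,\\ \ell/\rho&k\notin M.\end{cases}$$
Since $Q_{ik}=o(1)$, item 2 of $\mathcal E$ gives, uniformly on $I$,
$$\langle\gamma_i,z_i\rangle=h^2+o(1),\qquad\|z_i\|^2=(h^2+o(1))\Delta/2.$$
By item 3, the matrix with rows $z_i$ has operator norm $O(\sqrt\Delta)$.

We select $T=\lfloor|I|/\log n\rfloor$ nodes in turn. At step $t$, let $\Pi$ be the orthogonal projection onto the span of $\gamma_{i_1},\dots,\gamma_{i_{t-1}}$. Its rank is below $T$, so $\sum_{i\in I}\|\Pi z_i\|^2=O(\Delta T)$. Choose $i_t$ with $\|\Pi z_{i_t}\|^2=O(\Delta/\log n)$. Since $i_t$ is diffuse, $|\langle\Pi\gamma_{i_t},z_{i_t}\rangle|=O(\sqrt\theta)=o(1)$. Therefore $\tau_t=\|\gamma_{i_t}-\Pi\gamma_{i_t}\|$ satisfies
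$$r^2\ge\tau_t^2\ge\frac{(h^2-o(1))^2}{\|z_{i_t}\|^2}=(1-o(1))\frac{h^2r^2}{2\log n}.$$

Gram–Schmidt now gives $H_{i_t}=\mathbf EH_{i_t}+U_t+\tau_t\xi_t$. Here the $\xi_t$ are independent standard Gaussian vectors, $U_t$ is determined by $\xi_1,\dots,\xi_{t-1}$, and $\mathbf E\|U_t\|^2\le d\theta r^2$. By Markov's inequality applied twice, with probability $1-O(\sqrt\theta)$ at least half the steps have $\|U_t\|\le\theta^{1/4}r$.

At such a step, all of $B$ is within $(\sqrt b\,h+o(1))r$ of the conditional mean of $H_{i_t}$. The conditional probability that $H_{i_t}\in B$ is thus at least
$$\mathrm{vol}(B)(2\pi r^2)^{-d/2}e^{-(b+o(1))\log n}=n^{-b-o(1)}.$$
Since $Tn^{-b-o(1)}\to\infty$, Lemma 3 finishes the proof. ∎

The condition on $\ell_i$ costs little. Any set of nodes contains a $1/\lceil\log n\rceil$ fraction on which $\ell_i$ varies by at most $1/\log n$. Along a subsequence, these values converge uniformly to some $\ell$. We call this step *binning*.

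Call node $i$ *peaked* if $v_i\ge\eta:=r^{1/5}$. For peaked nodes we can replace Lemma 2 by a bound with the exact constant.

**Lemma 5.** *Suppose $\|\mu\|\le r\le n^{-\Omega(1)}$. Let $B\subseteq\mathbb B(0,O(r))$ and $V=\mathrm{vol}(B)/(2\pi)^{d/2}$. Fix $x>0$. If $I$ consists of peaked nodes and $V\,\mathrm{dom}(I)\ge x$, then $\Pr[I\text{ avoids }B]\le e^{-x}+o(1)$.*

*Proof.* Put $K=\log n$ and $T=\lfloor x/(V(1+1/K))\rfloor$, so that $TV\to x$. We select nodes $i_t\in I$ and pivots $k_t$ for $t\le T$. At step $t$, let
$$S_t=\{k_1,\dots,k_{t-1}\}\cup\Big\{k:\sum_{s<t}\gamma_{i_sk}\ge K\Big\}.$$
Rows sum to one, so $|S_t|\le(t-1)(1+1/K)<\mathrm{dom}(I)$. Choose $i_t\in I$ that is not dominated by $S_t$, and let $k_t$ index a largest entry of $\gamma_{i_t}$. This entry $\tau_t$ is at least $v_{i_t}\ge\eta$.

The pivots are distinct, and row $i_t$ vanishes at all earlier pivots. A column is never used again once its sum reaches $K$, so the selected rows have column sums at most $K+1$. Let $\Gamma'$ consist of these rows, each with its own pivot entry set to zero. Its row sums are at most 1 and its column sums are at most $K+1$. Hence $\|\Gamma'\|^2\le K+1$.

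Write $H_{i_t}=\mathbf EH_{i_t}+U_t+\tau_tg_{k_t}$, where $U_t=\sum_k\Gamma'_{tk}g_k$. Reveal the noise at all non-pivot nodes first, and then reveal $g_{k_T},\dots,g_{k_1}$ in this order. Just before $g_{k_t}$ is revealed, $U_t$ is known. So the conditional probability that $H_{i_t}\in B$ is
$$f_t=\int_B\varphi_{\tau_t}(z-\mathbf EH_{i_t}-U_t)\,dz,$$
where $\varphi_\tau$ is the density of $N(0,\tau^2I_d)$.

By (1) and $\eta\le v_{i_t}\le1$, we have $\mathbf Ef_t\ge(1-o(1))V$. Hence $\mathbf E\sum_tf_t\ge x-o(1)$.

As a function of $U_t$, the probability $f_t$ has Lipschitz constant $O(V\eta^{-d-1})$. As a function of $g$, the sum $\sum_tf_t$ therefore has Lipschitz constant $O(V\eta^{-d-1}\sqrt{TK})$. The Gaussian Poincaré inequality bounds the variance by the square of this constant:
$$\mathrm{Var}\sum_tf_t=O(KV\eta^{-2d-2})=O\big(r^{(3d-2)/5}\log n\big)=o(1).$$
Apply Lemma 3 with $x-\varepsilon$ in place of $x$, and let $\varepsilon\downarrow0$. ∎

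### 4.3 Linear readouts

**Theorem 1.** *If $\kappa>1$, then $P^*_{\rm lin}\to1$ in probability. If $\kappa<1$ and $\Delta=o(n)$, then $P^*_{\rm lin}\to0$ in probability.*

*Proof.* For $\kappa>1$, use the $0$-average and $R_1=\{z:\nu^Tz>0\}$. Each node errs with probability at most $\exp(-(1-o(1))\|\mu\|^2\Delta/4)=o(1/n)$.

Now let $\kappa<1$. Adding edges can only enlarge the set of attention matrices, so by raising $\min(p,q)$ we may assume $\rho>0$. Projecting onto the unit normal of the half-space reduces the problem to $d=1$ without increasing $\|\mu\|$. One of the half-lines $(0,\infty)$ and $(-\infty,0)$ lies entirely in one region of the readout. Call it $W$. The class belonging to the other region must avoid $W$. It suffices to show that every subsequence has a further subsequence along which this has probability $o(1)$.

Suppose that at least $n/5$ nodes of this class are diffuse. Bin them, and fix $b\in(\kappa^2,1)$. Since $|1-2\ell|\le h(\ell)$, the ball in Lemma 4 meets $W$ in an interval of length $\Omega(r)$. That lemma gives the claim.

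Otherwise at least $n/5$ nodes of the class have $v_i>\theta r^2$. Each lands in $W$ with probability at least $e^{-O(1/\theta)}=(\Delta/n)^{o(1)}$. By Lemma 2, they avoid $W$ with probability at most $(\Delta/n)^{1-o(1)}\to0$. ∎

### 4.4 Regime where no readout helps

For $\kappa<1$, define
$$\beta(\ell)=\max_{\ell'}\left(\frac{\big(2\kappa|1-\ell-\ell'|-h(\ell)\big)_+}{h(\ell')}\right)^2,$$
$$c=c(d,\kappa,\rho)=\frac{2^{d/2}}{(d/2)!}\,\min_\ell\ h(\ell)^d\min\Big\{\frac2{d+2},\,1-\beta(\ell)\Big\}.\tag{3}$$
The factorial is interpreted through the gamma function. Since $2|1-\ell-\ell'|\le h(\ell)+h(\ell')$, we have $\beta(\ell)\le\kappa^2<1$. Thus $c>0$.

The formula describes the following strategy. One class uses the $\ell$-average and occupies a ball of radius $h(\ell)r$. About $n^{\beta(\ell)}$ nodes of the other class can also average and stay outside this ball. The rest need sinks. We will use the identity
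$$\frac{n\log n}{\Delta}\cdot\frac{\mathrm{vol}\,\mathbb B(0,hr)}{(2\pi)^{d/2}}=\frac{2^{d/2}}{(d/2)!}\,h^d\lambda_n.\tag{4}$$

We first treat small degrees, allowing $d$ to grow.

**Lemma 6.** *Fix $\varepsilon>0$. If $\kappa<1$, $\Delta=n^{o(1)}$ and $d\le2(1-\varepsilon)\log n/\log\Delta$, then $P^*\to0$ in probability.*

*Proof.* We have $d=o(\log n)$ and $(\log\Delta)^d=n^{o(1)}$. Cauchy–Schwarz gives $v_i\ge1/(2\Delta)$ and
$$(1-2\ell_i)^2\le\max(\ell_i,1-\ell_i)^2\le(1+o(1))v_i\Delta/2.$$
Hence $\|\mathbf EH_i\|^2/(2v_i)\le(\kappa^2+o(1))\log n$.

Take $i,j$ in opposite classes with $v_i\le v_j$. For any readout, their error probabilities sum to at least the integral of the minimum of their two densities. We bound this integral on a ball of radius $\sqrt{dv_i}$, whose volume is at least $v_i^{d/2}$.

If $v_j\le v_i\log\Delta$, center the ball at the origin. Both densities there are at least $v_i^{-d/2}n^{-\kappa^2-o(1)}$, so the integral is at least $n^{-\kappa^2-o(1)}$.

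Otherwise center the ball at $\mathbf EH_i$. Now $\|\mathbf EH_i-\mathbf EH_j\|^2/v_j=o(\log n)$, so both densities on the ball are at least $n^{-o(1)}$. The integral is at least $(2\Delta)^{-d/2}n^{-o(1)}\ge n^{-1+\varepsilon-o(1)}$.

In both cases the pair contains an error with probability at least $n^{-1+\Omega(1)}$. Greedily choose $\Omega(n/\Delta^2)=n^{1-o(1)}$ such pairs with all neighborhoods disjoint. Their outputs are independent, so some pair errs with probability $1-o(1)$. ∎

**Theorem 2.** *Suppose $\kappa<1$ and $\lambda_n\to\lambda\in(0,\infty]$. Then $P^*\le e^{-c\lambda}+o(1)$ with probability $1-o(1)$.*

*Proof.* First assume $\rho>0$. Consider attention matrices and readouts whose success probability tends to $\delta>0$ along a subsequence. We show that $\delta\le e^{-c\lambda}$, passing freely to further subsequences.

We may assume $\Delta=n^{\alpha+o(1)}$. Then $\alpha\le2/(d+2)$, with equality if $\lambda<\infty$. Lemma 6 rules out $\alpha=0$. In particular $r=n^{-\Omega(1)}$ and $e^{-O(1/\theta)}=n^{-o(1)}$.

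*Step 1: one class has small variances.* Let $\bar v_0$ and $\bar v_1$ be the lower medians of $v_i$ over $C_0$ and $C_1$. By symmetry assume $\bar v_0\le\bar v_1$. We claim that $\bar v_0\le\log^4n/\Delta$ for large $n$.

Otherwise $r\le\sqrt{\bar v_0}$ along a subsequence. A node of $C_0$ with variance $\bar v_0$ lands in $R_0$ with probability at least $\delta-o(1)$. For a large constant $C'$, it lands in $B=R_0\cap\mathbb B(0,C'\sqrt{\bar v_0})$ with probability at least $\delta/2$. Its density is at most $(2\pi\bar v_0)^{-d/2}$, so $\mathrm{vol}(B)=\Omega(\bar v_0^{d/2})$.

At least half the nodes of $C_1$ have variance in $[\bar v_0,1]$. By (1), each lands in $B$ with probability $\Omega(\bar v_0^{d/2})$. Lemma 2 then bounds the success probability by
$$O\Big(\frac{\Delta}{n\,\bar v_0^{d/2}}\Big)=O\big(\lambda_n^{-1}(\log n)^{1-3d/2}\big)=o(1),$$
a contradiction.

*Step 2: $R_0$ almost contains a ball.* We claim that for some $\ell$, the ball $B_0=\mathbb B(-(1-2\ell)\nu,\ h(\ell)r)$ satisfies
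$$\mathrm{vol}(B_0\cap R_1)=o(r^d).\tag{5}$$

Suppose that at least $n/10$ nodes of $C_0$ are diffuse. Binning gives $\ell$ and a set of $n^{1-o(1)}$ nodes to which Lemma 4 applies. These nodes avoid $R_1$ with probability at least $\delta-o(1)$. So for every fixed $b<1$, the set $R_1$ has volume $o(r^d)$ in the concentric ball of radius $\sqrt b\,h(\ell)r$. Letting $b\uparrow1$ proves (5).

Otherwise, by Step 1, at least $n/10$ nodes of $C_0$ have $\theta r^2<v_i\le\log^4n/\Delta$. Take $\ell=0$. If (5) failed, then along a subsequence (1) would put each of them in $B_0\cap R_1$ with probability $n^{-o(1)}$. Lemma 2 would bound the success probability by $n^{\alpha-1+o(1)}=o(1)$. So (5) holds in this case too.

*Step 3: $C_1$ has at most $n^{\beta(\ell)+o(1)}$ diffuse nodes.* If not, binning gives constants $b'>b>\beta(\ell)$ and at least $n^{b'}$ diffuse nodes of $C_1$ whose values $\ell_i$ converge to some $\ell'$. Let $B_1=\mathbb B((1-2\ell')\nu,\ \sqrt b\,h(\ell')r)$. The centers of $B_0$ and $B_1$ are at distance $(2\kappa|1-\ell-\ell'|+o(1))r$. By the definition of $\beta$,
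$$2\kappa|1-\ell-\ell'|<h(\ell)+\sqrt b\,h(\ell').$$
Thus $B_0\cap B_1$ has volume $\Omega(r^d)$, and by (5) so does $B_0\cap B_1\cap R_0$. By Lemma 4, some node of $C_1$ lands in this set with probability $1-o(1)$. This contradicts $\delta>0$.

*Step 4: the remaining nodes need many sinks.* Put $B=B_0\cap R_0$ and $V=\mathrm{vol}(B)/(2\pi)^{d/2}$. Fix $0<\zeta<\min\{\alpha,1-\beta(\ell)\}$ and let $m=\zeta n\log n/\Delta$. By (4) and (5),
$$mV=(1+o(1))\,\zeta\,\frac{2^{d/2}}{(d/2)!}\,h(\ell)^d\lambda_n=\Omega(1).\tag{6}$$
By item 4 of $\mathcal E$ and $\zeta<\alpha$, every set of at most $m$ nodes leaves at least $n^{1-\zeta-o(1)}$ nodes of $C_1$ undominated. By Step 3, they cannot all be diffuse. So the set $J$ of non-diffuse nodes of $C_1$ has $\mathrm{dom}(J)>m$.

Let $J'\subseteq J$ consist of the nodes that are not peaked. They have $\theta r^2<v_i<\eta$. By (1), each lands in $B$ with probability at least $V\eta^{-d/2}n^{-o(1)}\ge Vn^{\Omega(1)}$. Since $J'$ avoids $B$ with probability at least $\delta-o(1)$, the second bound of Lemma 2 gives
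$$\mathrm{dom}(J')=o(1/V)=o(m).$$
Domination numbers are subadditive, so the peaked nodes satisfy $\mathrm{dom}(J\setminus J')\ge(1-o(1))m$.

Fix $0<x<c\lambda$. By (3) and (6), we can choose $\zeta$ so that $V\,\mathrm{dom}(J\setminus J')\ge x$ for large $n$. If $\lambda=\infty$, any admissible $\zeta$ will do. Lemma 5 gives $\delta\le e^{-x}$. Letting $x\uparrow c\lambda$ proves the theorem for $\rho>0$.

*Step 5: the case $\rho=0$.* Raise $\min(p,q)$ to $\omega^4\max(p,q)$ for a small constant $\omega>0$. Under the natural coupling this can only increase $P^*$. It remains to check that $\liminf_{\omega\downarrow0}c(d,\kappa,\omega^4)\ge c(d,\kappa,0)$.

For $\rho=\omega^4$, we have $h(\ell)\ge1/\omega$ when $\ell>\omega$, and $h(\ell)\ge1-\omega$ otherwise. Since $\beta\le\kappa^2$, the values $\ell>\omega$ give diverging terms in (3). For $\ell\le\omega$, the same two cases applied to $\ell'$ give
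$$\sqrt{\beta(\ell)}\le\max\Big\{2\omega,\ \frac{(2\kappa-1+\omega)_+}{1-\omega}\Big\}.$$
The right side tends to $(2\kappa-1)_+$, which is the value of $\sqrt{\beta(0)}$ when $\rho=0$. ∎

## 5 Regime where a nonlinear readout helps

**Theorem 3.** *Suppose $\kappa<1$ and $\lambda_n\to\lambda\in[0,\infty)$. Then $P^*\ge e^{-c\lambda}-o(1)$ with probability $1-o(1)$. This is achieved with $R_0$ a ball.*

*Proof.* The case $\lambda=0$ follows from Proposition 1. Let $\lambda>0$, so that $\Delta=n^{\alpha+o(1)}$ with $\alpha=2/(d+2)$. Let $\ell$ attain the minimum in (3), and let $\ell'$ attain the maximum defining $\beta=\beta(\ell)$. Put $\zeta=\min\{\alpha,1-\beta\}$. Fix a small $\varepsilon>0$, and then a sufficiently small $\varepsilon'\in(0,\varepsilon)$.

Every node of $C_0$ uses the $\ell$-average. Set
$$R_0=\mathbb B\big(-(1-2\ell)\nu,\ (1+\varepsilon')h(\ell)r\big).$$
By (2), all outputs of $C_0$ lie in $R_0$ with probability $1-o(1)$.

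Let $S$ consist of the first $m=\lceil(\zeta+3\varepsilon)n\log n/\Delta\rceil$ nodes of the class $M_i$, where $i\in C_1$. Each node of $C_1$ dominated by $S$ puts all its weight on one neighbor in $S$. Over the randomness of $A$, the expected number of undominated nodes of $C_1$ is at most $ne^{-m\Delta/n}\le n^{1-\zeta-3\varepsilon}$. With probability $1-o(1)$ there are at most $n^{1-\zeta-2\varepsilon}$ of them. We treat them in one of two ways.

If $\zeta=\alpha$, each undominated node attends to itself. This adds $o(m)$ sinks.

If $\zeta=1-\beta<\alpha$, then $\beta>0$, and each undominated node uses the $\ell'$-average. There are at most $n^{\beta-2\varepsilon}$ such nodes. By (2), with probability $1-o(1)$ their outputs all lie within $\sqrt{\beta-\varepsilon}\,h(\ell')r$ of $(1-2\ell')\nu$. This point is at distance $(h(\ell)+\sqrt\beta\,h(\ell')+o(1))r$ from the center of $R_0$. For small enough $\varepsilon'$, these outputs therefore lie outside $R_0$.

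In both cases there are at most $(1+o(1))m$ sinks. Their features are independent, and each lies in $R_0$ with probability at most $V=\mathrm{vol}(R_0)/(2\pi)^{d/2}\to0$. By (4), the success probability is at least
$$(1-V)^{(1+o(1))m}-o(1)=\exp\Big(-(\zeta+3\varepsilon)(1+\varepsilon')^d\,\frac{2^{d/2}}{(d/2)!}\,h(\ell)^d\lambda\Big)-o(1).$$
Let $\varepsilon\downarrow0$. ∎

Theorems 1–3 together prove the limit stated in the introduction.

**Remark 2.** For pure noise, the minimum in (3) is attained at $\ell=\rho/(1+\rho)$, which gives
$$c=\frac{2}{(d+2)\,(d/2)!}\Big(\frac2{1+\rho}\Big)^{d/2}.$$
This $\ell$-average is asymptotically uniform over all neighbors. When $\rho>0$, discarding either kind of edge in the averaging class is therefore strictly suboptimal in the critical window.

## 6 GAT vs GCN

We now take $\mu=0$, let $d$ grow, and ask how many noise features are needed. A readout can ignore coordinates, so the optimal success probability is nondecreasing in $d$.

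### 6.1 Bounded attention is better than GCN

Anonymous (2023, Section 6.1) compare bounded scores with GCN under a linear readout. With a general readout, any fixed positive bound on the scores gives an unbounded gain in the number of features. For $L>0$, put
$$\Lambda=\cosh^2L,\qquad s=\frac{\Lambda\log\Lambda}{\Lambda-1},\qquad\psi(x)=\frac{x-1-\log x}2.$$
Then $1<s<\Lambda$ and $\psi(s)=\psi(s/\Lambda)$. This common value is the Chernoff information between $N(0,1)$ and $N(0,\Lambda)$.

**Proposition 2.** *Let $\mu=0$ and $\Delta=o(n/\log n)$. Fix $L,\varepsilon>0$ and allow only softmax attention with $|\Psi|\le L$. In probability, the optimal success probability tends to 1 if $d\ge(1+\varepsilon)\log n/\psi(s)$, and to 0 if $d\le(1-\varepsilon)\log n/\psi(s)$.*

*Proof.* Put $D=n(p+q)/2$. Every $w\in[e^{-L},e^L]$ satisfies $w^2\le2w\cosh L-1$. If $\bar w$ is the mean of $e^{\Psi(i,k)}$ over $k\in N_i$, we obtain Kantorovich's inequality
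$$1\le|N_i|\,v_i\le\frac{2\bar w\cosh L-1}{\bar w^2}\le\Lambda.$$
Hence $Dv_i\in[1-o(1),\Lambda+o(1)]$. Constant scores attain the lower end. Scores $\pm L$, in proportions that make $\bar w=1/\cosh L+o(1)$, attain the upper end.

For the positive part, use these two choices on $C_0$ and $C_1$ respectively, with $R_0=\{z:D\|z\|^2\le sd\}$. The Chernoff bounds for $\chi^2_d$ give each node an error probability of at most $e^{-d(\psi(s)-o(1))}=o(1/n)$.

For the negative part, we may take $d=\lfloor(1-\varepsilon)\log n/\psi(s)\rfloor$. Consider the shell $\{z:sd\le D\|z\|^2\le sd+1\}$. By the formula for the $\chi^2_d$ density and Stirling's formula, $H_i$ lies in it with probability
$$\exp\big(-d\,\psi(s/(Dv_i))-O(\log d)\big)\ge e^{-d(\psi(s)+o(1))},$$
where the inequality uses the convexity of $\psi$. The density of $H_i$ varies by only a constant factor on the shell. One region of the readout contains at least half of the shell's volume. So each node $i$ of the other class errs with probability $f_i\ge n^{-1+\varepsilon-o(1)}$.

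With probability $1-o(1)$ over $A$, all pairs $i\ne j$ have $|N_i\cap N_j|=o(\Delta/\log n)$. Indeed, a union bound gives $O(1)$ when $\Delta\le n^{1/3}$, and a Chernoff bound gives $O(\Delta^2/n+\log n)$ otherwise. The normalized rows have entries $O(\Delta^{-1/2})$, so their inner products satisfy $0\le\varrho_{ij}=o(1/\log n)$.

Gaussian hypercontractivity (Nelson, 1973) states that events of probabilities $f_i,f_j$, determined by $\varrho$-correlated standard Gaussian vectors with $\varrho\ge0$, occur together with probability at most $(f_if_j)^{1/(1+\varrho)}$. Here this is $(1+o(1))f_if_j$. Since $\sum_if_i\to\infty$, the second moment method gives an error with probability $1-o(1)$. ∎

GCN is the case $\Psi=0$, which is allowed for every $L>0$. Since $\psi(s)\to0$ as $L\downarrow0$, GCN fails with every readout in this setting whenever $d=O(\log n)$.

### 6.2 Unbounded attention is better than bounded attention

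If $\Delta=n^\alpha$, Proposition 1 shows that any fixed $d>2/\alpha-2$ suffices for unbounded attention. For smaller degrees there is again a sharp threshold.

**Proposition 3.** *Let $\mu=0$ and $\Delta=n^{o(1)}$, and fix $\varepsilon>0$. In probability, $P^*\to1$ if $d\ge2(1+\varepsilon)\log n/\log\Delta$, and $P^*\to0$ if $d\le2(1-\varepsilon)\log n/\log\Delta$.*

*Proof.* The negative part is Lemma 6. For the positive part, we may take $d=\lceil2(1+\varepsilon)\log n/\log\Delta\rceil=o(\log n)$. Let the nodes of $C_0$ average their neighbors, let the nodes of $C_1$ attend to themselves, and put $R_0=\mathbb B(0,3r)$.

By Gaussian concentration, a node of $C_0$ has $\|H_i\|\le\sqrt{v_i}(\sqrt d+2\sqrt{\log n})\le3r$ with probability at least $1-n^{-2}$. A node of $C_1$ lands in $R_0$ with probability at most
$$\frac{(9r^2/2)^{d/2}}{(d/2)!}\le\Big(\frac{9er^2}{d}\Big)^{d/2}\le\Big(\frac{18e\log\Delta}{\Delta}\Big)^{d/2}\le n^{-1-\varepsilon+o(1)}.$$
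A union bound finishes the proof. ∎

## 7 Conclusion and limitations

When the feature signal is below $r$, multiplying by an oracle attention matrix rules out perfect classification at degrees below $n^{2/(d+2)}\log n$. Above that scale the labels can survive, and a norm threshold recovers all of them.

The results describe what a layer can transmit. The constructions need the labels or an exact community estimate, so they are not new community detection algorithms, and we do not show that training finds them. As in the negative result of Anonymous (2023), the attention and the readout are independent of the feature noise in the sample being classified. We do not treat the boundary $\kappa=1$, and the negative part of Theorem 1 assumes $\Delta=o(n)$.
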